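# Sudden Learning in Bayes-Adaptive Best-Response Models with Many Internal States

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that learns a best response with a Bayes-adaptive model must decide how many internal states to attribute to the other agents. An obvious precaution is to allow many states and use uniform prior counts. In this paper, we determine the cost of this precaution. As the number of states grows, the agent behaves as if it had seen no data until a sharp critical time, and then its predictions improve discontinuously. We give an exact formula for the limiting learning curve on every ergodic history, and solve it for several types of other agents. We also find the earliest time at which any history can affect the agent. Finally, we show that a particle filter misses the transition unless it has exponentially many particles. With $n$ states and unit counts, exact inference starts to learn after $\Theta(n)$ steps, while $e^{n/12}$ particles learn nothing in $o(n^{3/2})$ steps.

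## 1. INTRODUCTION

The Bayes-adaptive best-response model (BA-BRM) of Oliehoek and Amato [11] lets an agent learn about its environment and the other agents at once. It includes their internal states in the hidden state and keeps Dirichlet counts for the combined dynamics. When domain knowledge is lacking, its authors suggest small uniform counts. They also note that the number of internal states may be hard to specify, and that the agent's belief need not converge along with the true counts.

This leads to a question: *what happens if we play safe and allow far too many internal states?* One might expect gradual learning, slowed by the weight of the prior. We show that instead the agent first does not learn at all, and then learns suddenly.

For example, suppose that the agent repeats one action, and observes another agent that can play heads or tails but always plays heads. The model has $n$ states, with $n$ large, and all prior counts are 1. After $6.80n$ consecutive heads, the true count vector predicts heads with probability $0.886$. The exact Bayesian belief still predicts $1/2+o(1)$. At about $6.807n$ steps, the belief concentrates on count vectors with a heavily used state. Its prediction, geometrically averaged over a short window, jumps to $0.773$.

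We prove that this behavior is general. Section 3 finds the exact length of the period during which no history has any effect. Section 4 gives the limiting learning curve and proves that it starts with a jump. Section 5 solves examples, and Section 6 treats the particle beliefs used in sample-based planning. Earlier theory for models with superfluous hidden states [7, 8] fixes their number and lets the amount of data grow, and so does not describe this regime.

## 2. BACKGROUND

This section describes the model and the representation used in our proofs.

### 2.1 BA-BRMs with Uniform Counts

A hidden state $x$ consists of an environment state and the internal states of the other agents. There are $n$ hidden states, with an arbitrary initial distribution $b_0$. The agent has fixed finite sets of actions $\mathcal A$ and observations $\mathcal Z$, with $m=|\mathcal Z|\ge2$.

Every prior count equals $\alpha$, which may depend on $n$. Each row $(x,a)$ thus has total prior count
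$$\kappa=\alpha mn .$$
We assume $\kappa\ge1$. All limits are for $n\to\infty$, and logarithms are natural.

Let $N(x,a,z,x')$ count the transitions made so far, and let $N(x,a)$ and $N(x)$ be its marginals. The BA-BRM generates $(x',z)$ from $(x,a)$ with probability
$$\frac{\alpha+N(x,a,z,x')}{\kappa+N(x,a)}. \tag{2.1}$$
Equivalently, one may draw the rows of the dynamics $D$ independently from the Dirichlet prior and use $D$ throughout. This is the identity behind root sampling [9, 11].

We consider one continuing interaction, with history $h_t=y_1\cdots y_t$ and $y_u=(a_u,z_u)$. Let $P(h_t)$ be the model's probability of the observations given the actions. The *evidence* is $Z_t=m^tP(h_t)$. Thus $\log Z_t$ is the agent's cumulative advantage in log score over uniform guessing.

### 2.2 Fresh Steps and Copies

As in the Pólya urn [2], we call the two terms of (2.1) a *fresh step* and a *copy*. Given a history, a *path* consists of states $x_0,\dots,x_t$ and a set $U$ of copy times. We write $J=|U|$. The weight of a path is $b_0(x_0)$ times one factor for each step:
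$$\text{fresh: }\ \frac1n\cdot\frac{\kappa}{\kappa+N(x,a)},\qquad \text{copy: }\ \frac{m\,N(x,a,z,x')}{\kappa+N(x,a)}. \tag{2.2}$$
The weights sum to $Z_t$. Normalizing them gives the posterior over paths, and hence the belief $b_t$ over states and counts. We ignore paths of weight zero, so step 1 is fresh.

To bound the weight of a set of paths, we sum out the steps from last to first. Bounds on individual steps that hold for every admissible past then multiply. Summed over its destination, a fresh step has weight at most 1, and a copy has weight at most $mN(x)/(\kappa+N(x))$. A fresh step lands uniformly, and $\sum_xN(x)\le t$. Therefore
$$\text{a fresh step followed by a copy has total weight at most }\ \frac{mt}{n\kappa}. \tag{2.3}$$

## 3. THE EARLIEST TIME TO LEARN

Here we make no assumption about how the history is generated.

### 3.1 Dormant Beliefs

Define the *recall* of a belief by
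$$f(b)=\mathbf E_b\Big[\frac{N(x)}{\kappa+N(x)}\Big],\qquad f_t=f(b_t),$$
where $x$ is the current state. It bounds the probability that the next step is a copy. By (2.2),
$$1-f_t\le Z_{t+1}/Z_t\le1+mf_t. \tag{3.1}$$
We call the agent *dormant* when its recall tends to zero.

**LEMMA 1.** *Let $b$ be any belief over states and counts with $t$ recorded transitions. Under any policy, the next $L$ pairs $(x,z)$ can be coupled to equal independent uniform pairs, except with probability at most $f(b)+L(t+L)/(n\kappa)$.*

PROOF. Draw the uniform pairs in advance and use them for fresh steps. The first step is a copy with probability at most $f(b)$. As in (2.3), each later step is the first copy with probability at most $(t+L)/(n\kappa)$. □

This has a direct consequence for decisions. Let the rewards satisfy $|R(x,a)|\le1$, fix a discount $\gamma<1$, and put $\bar R(a)=\frac1n\sum_xR(x,a)$. The current state is uniform unless the last step was a copy, which has posterior probability $O(f_{t-1})$. Hence, for $1\le t=o(n\kappa)$, the Bayes-optimal action values are
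$$Q^*(b_t,a)=\bar R(a)+\frac{\gamma}{1-\gamma}\max_{a'}\bar R(a')+O(f_{t-1}+f_t)+o(1). \tag{3.2}$$
A dormant agent therefore best-responds to uniform noise, even with perfect planning.

### 3.2 Regular Paths

Let $\Lambda=\kappa+\log n$ and $B=\lceil\Lambda/\sqrt{\log n}\,\rceil=o(\Lambda)$. A *run* is a maximal interval of copy times. A path is *regular* if it has at most $B$ runs, and at most $B$ fresh steps land on any one state. On a regular path, every state has $N(x)\le J+B+1$.

**LEMMA 2.** *Fix $T$. Uniformly over histories of length $t\le T\Lambda$:*

*(a) $Z_t\ge e^{-o(\Lambda)}$;*

*(b) irregular paths have total weight $e^{-\omega(\Lambda)}$;*

*(c) regular paths have at most $e^{o(\Lambda)}$ possible sets $U$.*

PROOF. (a) Keep only the paths without copies. For independent uniform $x_1,\dots,x_t$, the expected number of pairs $0\le u<v<t$ with $x_u=x_v$ is at most $t^2/n$. Since $\kappa/(\kappa+N)\ge e^{-N/\kappa}$, Jensen's inequality gives $Z_t\ge e^{-t^2/(n\kappa)}$. Now use $t/\kappa\le T(1+\log n)$.

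(b) For large $n$, the bound in (2.3) is at most $mn^{-1/2}$. Paths with more than $B$ runs therefore have weight at most $(2m)^tn^{-B/2}$. For the other condition, choose $U$, a state, and $B+1$ fresh steps that land on it. The resulting weight is at most $4^tn\cdot m^tn^{-B-1}$. Both bounds suffice because $B\log n=\omega(\Lambda)$.

(c) The set $U$ is determined by at most $2B=o(\Lambda)$ endpoints. □

### 3.3 A Sharp Bound for All Histories

Our thresholds involve the function
$$g(v)=(1+v)\log(1+v)-v\log v .$$
It satisfies $g'(v)=\log(1+1/v)$ and
$$\sup_{0<p<1}\{v\log p+\log(1-p)\}=-g(v), \tag{3.3}$$
with optimum $p=v/(1+v)$. Let $t^*$ be the positive root of the convex function
$$\psi(t)=t\log m-\kappa\,g(t/\kappa)-\log n .$$

**THEOREM 1.** *We have $t^*=\Theta(\kappa+\log n)$. For every $\epsilon\in(0,1)$:*

*(a) $f_t\to0$ uniformly over all histories of length $t\le(1-\epsilon)t^*$;*

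*(b) on a history that repeats one pair $(a,z)$, $\max_{t\le(1+\epsilon)t^*}f_t$ stays bounded away from zero.*

PROOF. It suffices to consider subsequences on which $\kappa/\Lambda\to\theta\in[0,1]$. The function $\theta g(v/\theta)$ extends continuously to $[0,1]\times[0,\infty)$ and vanishes when $\theta v=0$. So $\psi(v\Lambda)/\Lambda$ converges locally uniformly to
$$\psi_\theta(v)=v\log m-\theta g(v/\theta)-(1-\theta).$$
This function is convex, negative for small $v>0$, and unbounded above. Thus $t^*/\Lambda$ converges to its unique positive root.

(a) Consider regular paths with a given set $U$ of size $J\ge1$. Apply (2.3) to the first copy. The $i$-th copy leaves a state with $N(x)\le i+B$. The total weight is therefore at most
$$\frac{t\,m^J}{n\kappa}\prod_{i=2}^J\frac{i+B}{\kappa+i+B}\ \le\ e^{\psi(J)+o(\Lambda)}.$$
Here we used the integral comparison
$$\sum_{i=2}^J\log\Big(1+\frac\kappa{i+B}\Big)\ge\kappa g\Big(\frac J\kappa\Big)-\kappa g\Big(\frac{B+2}\kappa\Big)=\kappa g\Big(\frac J\kappa\Big)-o(\Lambda).$$
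By Lemma 2, regular paths with $J$ copies have posterior probability at most $e^{\psi(J)+o(\Lambda)}$, and irregular paths are negligible.

If $\theta<1$, then $\psi(J)\le-c\Lambda$ for some $c>0$ and all $J\le(1-\epsilon)t^*$. With posterior probability tending to one there are no copies. On that event $x_t$ is uniform given the counts $N(x)$, so $f_t\le t/(n\kappa)+o(1)\to0$.

If $\theta=1$, such a bound on $\psi(J)$ holds for $J\ge\eta\kappa$, for each fixed $\eta>0$. Regularity then gives $f_t\le\eta+o(1)$, and $\eta$ is arbitrary.

(b) The paths that never leave $x_0$ give
$$Z_t\ge m^t\prod_{i=0}^{t-1}\frac{\alpha+i}{\kappa+i}\ge\frac{m^{t-1}}n\prod_{i=1}^{t-1}\frac i{\kappa+i}\ge\frac{e^{\psi(t)}}m .$$
At $t=\lfloor(1+\epsilon)t^*\rfloor$, inequality (3.1) yields $m\sum_{u<t}f_u\ge\log Z_t=\Omega(t)$. □

If $\kappa/\log n\to\infty$, then $t^*\sim\tau^*\kappa$, where $\tau^*>0$ solves $g(\tau^*)=\tau^*\log m$. Any fixed count $\alpha$, however small, thus gives a delay linear in $n$. Counts that shrink with $n$ shorten the delay, but $t^*>\log_mn$ always holds.

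## 4. THE LIMITING LEARNING CURVE

From now on we assume $\kappa/\log n\to\infty$, which includes every fixed $\alpha$.

In this section and the next, we fix an infinite *ergodic history*. By this we mean that each finite word $w$ has limiting frequency $\mu(w)$, for a stationary ergodic law $\mu$. This holds almost surely when finite-state controllers interact in a finite environment, with $\mu$ determined by the recurrent class that is reached. The largest achievable advantage per step is
$$d=\log m-H_\mu(z_0\mid a_0,y_{-1},y_{-2},\dots),$$
where $H_\mu$ denotes conditional entropy.

### 4.1 Leaky Controllers

A *leaky controller* $M$, of any finite size $k$, is a family of strictly positive $k\times k$ matrices $M_{az}$ whose *leaks*
$$\ell(i,a)=1-\sum_{z,j}M_{az}(i,j)$$
are positive. Intuitively, it describes a few of the $n$ states, and a leak is the probability of escaping to the others.

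Write $M(w)$ for the matrix product along a word, and $\|\cdot\|$ for the sum of all entries. The *cost* and *gain* of $M$ are
$$C(M)=-\sum_{i,a}\log\ell(i,a),\qquad \lambda(M)=\log m+\lim_{L\to\infty}\frac1L\log\|M(h_L)\| .$$
By the Furstenberg–Kesten theorem [6], the limit exists and is constant $\mu$-almost surely. The terms are bounded, so they also converge in mean. For $\tau\ge0$, define
$$G(\tau)=\sup_M\{\tau\lambda(M)-C(M)\}. \tag{4.1}$$
This function is finite and convex, and $G(0)=0$.

**LEMMA 3.** *Fix $M$ and $T$. Uniformly over families of at most $B$ disjoint intervals $I\subseteq[1,T\kappa]$ with total length $J$,*
$$m^J\prod_I\|M(y_I)\|=e^{J\lambda(M)+o(\kappa)},$$
*where $y_I$ is the part of the history in $I$.*

PROOF. Put $\varphi(w)=\log(m^{|w|}\|M(w)\|)-|w|\lambda(M)$. By positivity, the row sums of $M(w)$ are within a constant factor of each other. Hence $|\varphi(vw)-\varphi(v)-\varphi(w)|\le c_M$ for a constant $c_M$. Also, $\epsilon_L=\mathbf E_\mu|\varphi(h_L)|/L$ tends to zero.

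Fix $L$, and average over the $L$ possible offsets of a tiling by blocks of length $L$. For some offset, the sum of $|\varphi|$ over the blocks in $[1,T\kappa]$ is at most $T\kappa\epsilon_L+o(\kappa)$. Each interval consists of whole blocks and fewer than $2L$ further letters. Therefore
$$\Big|\sum_I\varphi(y_I)\Big|\le T\kappa(\epsilon_L+c_M/L)+o(\kappa).$$
Let $L\to\infty$. □

**LEMMA 4.** *Fix $T$. Uniformly for $0\le J\le t\le T\kappa$, the regular paths with $J$ copies have total weight at most $e^{\kappa G(J/\kappa)+o(\kappa)}$.*

PROOF. This is the main technical step, and is given in the appendix. □

### 4.2 The Evidence

**THEOREM 2.** *For every $\tau>0$,*
$$\frac1\kappa\log Z_{\lfloor\tau\kappa\rfloor}\ \longrightarrow\ F(\tau)=\max\{0,G(\tau)\}.$$

PROOF. Convexity gives $G(v)\le F(\tau)$ for $0\le v\le\tau$, so Lemmas 2(b) and 4 give the upper bound. Lemma 2(a) gives the lower bound 0.

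For the other lower bound, fix $M$ of size $k$. Identify its nodes with $k$ hidden states, one of which has $b_0(x)\ge1/n$, and root sample the dynamics $D$. In a row $(i,a)$, the $q=km$ probabilities $p_c$ that lead to these states have joint density proportional to
$$\prod_cp_c^{\alpha-1}\Big(1-\sum_cp_c\Big)^{\kappa-q\alpha-1}.$$
For large $n$ the last exponent lies in $[0,\kappa]$, so the normalizing integral is at most $\alpha^{-q}$.

Let $M_c$ be the corresponding entries of $M$. The box $M_c\le p_c\le M_c+1/\kappa$ has probability at least
$$\Big(\frac\alpha\kappa\Big)^q\prod_cM_c^\alpha\,\Big(\ell(i,a)-\frac q\kappa\Big)^\kappa=\ell(i,a)^\kappa e^{-o(\kappa)},$$
since $\alpha/\kappa=1/(mn)$. The rows are independent, so $D$ dominates $M$ entrywise with probability at least $e^{-\kappa C(M)-o(\kappa)}$.

On that event, the likelihood of $h_t$ is at least $1/n$ times a row sum of $M(h_t)$. This row sum is a constant fraction of $\|M(h_t)\|$. Lemma 3 now gives $\log Z_t\ge t\lambda(M)-\kappa C(M)-o(\kappa)$. Take the supremum over $M$. □

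The derivative $F'$ is the learning curve. The agent's average advantage per step between times $\tau_1\kappa$ and $\tau_2\kappa$ converges to the average of $F'$ over $[\tau_1,\tau_2]$.

### 4.3 The Transition

**LEMMA 5.** *We have $\sup_M\lambda(M)=d$ and $G(\tau)\le\tau\log m-g(\tau)$.*

PROOF. The ratios $\|M(h_u)\|/\|M(h_{u-1})\|$ sum to at most one over $z_u$. Gibbs' inequality therefore gives $\lambda(M)\le d$, even if zero leaks are allowed.

Conversely, let $M$ remember the last $L$ letters and predict with $1-\epsilon$ times the conditional probabilities of $\mu$. Add a small constant to every entry. The gain is at least
$$\log m-H_\mu(z_0\mid a_0,y_{-1},\dots,y_{-L})+\log(1-\epsilon),$$
which can be made arbitrarily close to $d$.

Finally, let $p=\max_{i,a}(1-\ell(i,a))$. Then $\lambda(M)\le\log(mp)$ and $C(M)\ge-\log(1-p)$. Apply (3.3). □

**THEOREM 3.** *Suppose that $d>0$, and let*
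$$\tau_c=\inf_{M:\ \lambda(M)>0}\ \frac{C(M)}{\lambda(M)} .$$
*Then $\tau^*\le\tau_c<\infty$, and the following hold.*

*(a) For $\tau<\tau_c$, uniformly in $t\le\tau\kappa$, we have $\max_xN(x)/\kappa\to0$ in posterior probability. In particular, $f_t\to0$.*

*(b) For $\tau>\tau_c$ and $t=\lfloor\tau\kappa\rfloor$, we have $J/t\to1$ in posterior probability. With posterior probability tending to one, some state has $N(x)>\kappa/(m-1)$.*

*(c) The right derivative of $F$ is zero before $\tau_c$, is at least $1/(m\tau_c)$ at $\tau_c$, and increases to $d$.*

*(d) For fixed $0<\delta<1/(m^2\tau_c)$, the first time with $f_t\ge\delta$ is $(\tau_c+o(1))\kappa$.*

PROOF. By definition, $G(\tau)>0$ exactly when $\tau>\tau_c$. Lemma 5 gives the bounds on $\tau_c$, as well as
$$G\Big(\frac1{m-1}\Big)\le-\log\frac m{m-1}\le-\frac1m .$$
By convexity, $G<0$ on $(0,\tau_c)$, $G(\tau_c)=0$, and the right derivative at $\tau_c$ is at least $1/(m\tau_c)$. Also, $G(\tau)/\tau\to\sup_M\lambda(M)=d$ as $\tau\to\infty$. This proves (c).

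For (a), $G$ is bounded above by a negative constant on each interval $[\eta,\tau]$ with $\eta>0$. Lemmas 2 and 4 show that $J/\kappa\to0$ in posterior probability. Regularity gives the claim.

For (b), we have $G(v)\le(1-\eta)G(\tau)$ when $v\le(1-\eta)\tau$. Lemma 4 and Theorem 2 then give $J/t\to1$. If all $N(x)\le\kappa/(m-1)$, every copy has total weight at most one. By Lemma 2, such paths have weight at most $e^{o(\kappa)}$, which is negligible compared with $Z_t$.

For (d), the lower bound follows from (a). Suppose that $f_t<\delta$ up to time $(\tau_c+\epsilon)\kappa$ for infinitely many $n$. Then (3.1) gives $F(\tau_c+\epsilon)-F(\tau_c)\le m\delta\epsilon$, contradicting (c). □

Intuitively, the agent reinterprets its entire past at the critical time. Just before it, the agent attributes almost every step to the prior. Just after it, the agent attributes almost every step to a learned transition.

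The delay also applies when the agent chooses its own actions.

**COROLLARY 1.** *Let the true dynamics be fixed and finite, and let $b_0$ be uniform. In the setting of (3.2), suppose that $a^*$ maximizes $\bar R$ by a fixed margin. Suppose that the history generated by always playing $a^*$ has $d>0$ and threshold $\tau_c$. For every sufficiently small $\delta>0$ and all large $n$, the Bayes-optimal agent plays $a^*$ until its recall first reaches $\delta$. This happens at time $(\tau_c+o(1))\kappa$.*

PROOF. Couple the interaction with the one that always uses $a^*$. By (3.2) and induction, the histories agree as long as the recall has stayed below $\delta$ and $t=O(\kappa)$. Apply Theorem 3(d). □

## 5. SPECIALIZED MODELS OF OTHER AGENTS

Although (4.1) ranges over controllers of all sizes, it can be solved in two natural cases.

**THEOREM 4.** *(a) If $z_0$ is independent of the past given $a_0$, then*
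$$G(\tau)=\tau d-\sum_ag(\tau\mu(a)).$$
*(b) Suppose that the observations are the actions of a deterministic Moore controller that reads the agent's actions, and whose nodes have distinct actions. Then*
$$G(\tau)=\tau\log m-\sum_{a,z}g(\tau\mu(a,z)).$$

PROOF. (a) Given $M$, let $p_a=\max_i(1-\ell(i,a))$. The matrices $M_{az}/p_a$ have nonnegative leaks, so $\lambda(M)\le d+\sum_a\mu(a)\log p_a$. Also, $C(M)\ge-\sum_a\log(1-p_a)$. The upper bound follows from (3.3). It is attained by one node with $M_{az}=p_a\mu(z\mid a)$ and the optimal $p_a$.

(b) Let $p_{iaz}=\sum_jM_{az}(i,j)$ and $p_{az}=\max_ip_{iaz}$. Then $\lambda(M)\le\log m+\sum_{a,z}\mu(a,z)\log p_{az}$. Since $\ell(i,a)\le\prod_z(1-p_{iaz})$, we have $C(M)\ge-\sum_{a,z}\log(1-p_{az})$. Again (3.3) gives the upper bound. It is attained by the true controller, with the optimal weight $p_{az}$ on its unique transition labeled $(a,z)$.

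In both constructions, replace zero entries by small positive ones. This cannot decrease the gain, and it changes the cost arbitrarily little. □

**Two observations.** For $m=2$ we have $\tau^*\approx3.4035$, and Theorem 4 gives the following thresholds. With unit counts, the critical time is $2\tau_cn$.

| Other agent | Learner's actions | $\tau_c$ |
|---|---|---|
| Always heads | constant | $\tau^*\approx3.40$ |
| Alternating | constant | $2\tau^*\approx6.81$ |
| Tit-for-tat | fair coin flips | $4\tau^*\approx13.61$ |
| Heads with probability 0.6 | constant | $\approx339$ |

In the first case, $F'(\tau)=\log\frac{2\tau}{1+\tau}$ after the transition. This corresponds to a geometric mean prediction of $\tau/(1+\tau)$, which starts at $0.773$.

## 6. SAMPLE-BASED BELIEFS

Sample-based planners [9, 11, 14] represent the belief by $K$ particles, each consisting of a state and a count vector. We consider the rejection sampling update. The initial particles are drawn independently from the prior belief. After each step, $K$ new particles are drawn independently from the exact Bayes update of the empirical belief $\hat b_u$.

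**THEOREM 5.** *Suppose that $K\le e^{\kappa/(12m)}$ and $t=o(\kappa\sqrt n)$. Then*
$$\max_{u\le t}\mathbf E\,f(\hat b_u)\to0 .$$
*This holds however the actions and observations are chosen, even if they depend on the current particles.*

PROOF. For a particle with current state $x$, define
$$V(x')=N(x')+\mathbb I_{x',x},\qquad r=\frac{N(x)}\kappa,\qquad \Phi_0=\sum_{x'}2^{V(x')},\qquad \Phi=(1+4mr)\Phi_0 .$$
Let $\sigma$ be the first time at which some particle has some $V(x')>\kappa/(4m)$. Put $\rho=t/(n\kappa)$ and $\zeta=4m\rho+2/n$.

For a function $\phi$ of a particle, let $W\phi$ be its sum over successors with the weights (2.2). A step to $x'$ changes $r$ to $V(x')/\kappa$, and changes $\Phi_0$ to $\Phi_0+2^{V(x')}\le2\Phi_0$. Copies have total weight at most $mr$. Before time $\min(t,\sigma)$, for every $(a,z)$, we thus have
$$W1\ge1-r,\qquad Wr\le\rho+r/4,$$
$$W\Phi\le\underbrace{(1+4m\rho+2/n)\Phi_0}_{\text{fresh}}+\underbrace{4mr\,\Phi_0}_{\text{copy}}\le e^\zeta\Phi .$$

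Write $\hat\phi_u=\hat b_u(\phi)$ for the average over particles. Given the past and $(a,z)$, the expectation of $\hat\phi_{u+1}$ is $\hat b_u(W\phi)/\hat b_u(W1)$. Before $\sigma$ we have $\hat r_u\le1/8$, so
$$\mathbf E[\hat r_{u+1}\mid\text{past}]\le\tfrac87\big(\rho+\hat r_u/4\big),\qquad \mathbf E[\hat\Phi_{u+1}\mid\text{past}]\le e^{\zeta+2\hat r_u}\hat\Phi_u .$$
By induction, the first inequality gives $\mathbf E[\hat r_u;\,u<\sigma]\le2\rho$.

Let $A_u=\sum_{v<\min(u,\sigma)}(\zeta+2\hat r_v)$. Then
$$\mathbf EA_t\le t(\zeta+4\rho)=o(\kappa).$$
By the second inequality, $e^{-A_u}\hat\Phi_{\min(u,\sigma)}$ is a supermartingale, with initial value $n+1$. If $\sigma\le t$, then $\hat\Phi_\sigma\ge2^{\kappa/(4m)}/K\ge e^{\kappa/(12m)}$. Two applications of Markov's inequality give
$$\Pr(\sigma\le t)\le\frac{24m\,\mathbf EA_t}\kappa+(n+1)e^{-\kappa/(24m)}\to0 .$$
Finally, $\mathbf Ef(\hat b_u)\le2\rho+\Pr(\sigma\le t)$. □

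By Lemma 1, the filter keeps predicting uniform noise long after exact inference has approached the optimal advantage $d$.

*Remark 1.* The exponential order is tight: $e^{O(\kappa)}$ particles track any fixed history for $T\kappa$ steps. Indeed, let $\Delta_u=\sup_{|\phi|\le1}\mathbf E|\hat b_u(\phi)-b_u(\phi)|$. The function $W(\phi-b_{u+1}(\phi))$ has mean zero under $b_u$ and is bounded by $2m$, while $W1\ge1/(1+T)$. Hence $\Delta_0\le K^{-1/2}$ and $\Delta_{u+1}\le2m(1+T)\Delta_u+K^{-1/2}$.

## 7. RELATED MODELS

Work on BA-POMDPs and BA-BRMs [9, 11, 13] establishes finite approximations and the convergence of planning from a given belief. Our results concern the belief itself, and so apply regardless of the planner.

The closest statistical work is on overfitted hidden Markov models. Gassiat and Rousseau [7] prove posterior concentration rates, and van Havre et al. [8] study priors that empty the extra states. In contrast, we let the model grow with the data and obtain the whole learning curve, without assuming that the source has finitely many states. Abrupt learning has also been observed numerically for Baum–Welch as the noise level varies [12], and studied through free-energy comparisons in fixed policy classes [5].

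Mathematically, the closest result is due to Dawson and Feng [4]. They show that the Poisson–Dirichlet distribution with a large parameter has large deviation rate $-\log(1-\sum_jp_j)$, and they find a phase transition under selection. This rate is our cost for a single row. The additional difficulty here is that a growing number of rows interact through a hidden path, and this is what Lemma 4 resolves.

Beal et al. [1] observed that independent symmetric rows degenerate when the number of states is infinite, which motivated their hierarchical prior. Theorem 1 quantifies this effect for large finite models.

Finally, particle filters that carry sufficient statistics are known to degenerate over long histories [3], and exponential particle lower bounds are known for particular processes [10]. Theorem 5 holds on every history, and identifies what the filter then predicts.

## 8. CONCLUSIONS

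In this paper, we showed that a BA-BRM with many states and uniform counts learns through a discontinuous transition. We computed the time of this transition and the learning curve after it, and showed that sample-based beliefs can miss it.

The delay comes from the uniform prior. Suppose instead that the states are numbered, and each transition into state $j$ has count $2^{-j}/m$. The path that moves to state 1 and stays there then gives a constant history probability at least $1/(4m^2t)$, for every $n$. This suggests using decaying counts when the number of internal states is uncertain.

Several questions remain. Our results are asymptotic, and they do not cover the episodic resets or partly informative priors used in the experiments of [11]. When $\kappa=O(\log n)$, we have determined only the earliest learning time. We also have not characterized the Bayes-optimal agent's actions after the transition, or shown that the time scale in Theorem 5 is the best possible.

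## APPENDIX

We prove Lemma 4 by merging the states of a path into a bounded number of classes. Fix $\eta\in(0,1)$, let $k=\lfloor T/\eta\rfloor+1$, and let $\epsilon\in(0,\eta)$ be a constant to be chosen below.

**Merging states.** Given a regular path, classify its states by their final counts $N(x)$:

- States with $N(x)<\epsilon\kappa$ form class 0.
- Each state with $N(x)\ge\eta\kappa$ forms a class by itself.
- The other states are packed greedily into classes with total count in $[\eta\kappa,2\eta\kappa]$, except that the last class may be smaller.

There are at most $k$ nonzero classes, and together they contain at most $T/\epsilon$ states. The number of possible classifications is thus $n^{O(1)}=e^{o(\kappa)}$.

For $i\ge1$, let $\nu(i,a,z,j)$ count the copies from class $i$ to class $j$ with letter $(a,z)$, and let $\nu(i,a)$ be its marginal. There are $\kappa^{O(1)}$ such tables. By Lemma 2(c), we may fix $U$, the classification and $\nu$ at the cost of a factor $e^{o(\kappa)}$.

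A fresh step that leaves a nonzero class is step 1, follows a run, or follows a fresh step into a nonzero class. By regularity, there are at most $B'=\lceil1+B+BT/\epsilon\rceil=o(\kappa)$ such steps.

**Bounding the copies.** Fix, in addition, the classes $\xi_{u-1},\xi_u$ at both ends of each copy $u\in U$. Fresh steps have total weight at most 1, and copies from class 0 have total weight at most $m\epsilon$.

Consider a copy from class $i\ge1$ to class $j$ with letter $(a,z)$. Let $\nu'$ be the table accumulated before this step, which is determined by $\xi$. The total weight of the step is at most
$$m(1+2\eta)\,\frac{B'+\nu'(i,a,z,j)}{\kappa+\nu'(i,a)} . \tag{A.1}$$
The numerator bounds the number of earlier transitions of this type. For the denominator, a class consisting of one state has $N(x,a)\ge\nu'(i,a)$, and a packed class has $\nu'(i,a)\le2\eta\kappa$.

Multiply the fractions in (A.1) that belong to one row $(i,a)$. With $(s)_v=s(s+1)\cdots(s+v-1)$, the product is
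$$\frac{\prod_{z,j}(B')_{\nu(i,a,z,j)}}{(\kappa)_{\nu(i,a)}} .$$
For $v\le T\kappa$, we have $(B')_v=v!\binom{v+B'-1}{v}=v!\,e^{o(\kappa)}$. By Stirling's formula, the product equals
$$e^{o(\kappa)}\Big(\frac\kappa{\kappa+\nu(i,a)}\Big)^{\kappa}\prod_{z,j}M^0_{az}(i,j)^{\nu(i,a,z,j)},\qquad M^0_{az}(i,j)=\frac{\nu(i,a,z,j)}{\kappa+\nu(i,a)} . \tag{A.2}$$
Set $M^0_{az}(0,j)=0$. The fraction raised to the power $\kappa$ in (A.2) is the leak of $M^0$ in row $(i,a)$. It is at least $1/(1+T)$.

**Passing to a leaky controller.** Round every entry of $M^0$ up to a positive multiple of $\epsilon$, and call the result $M$. Each leak decreases by at most $m(k+1)\epsilon$. We can therefore choose $\epsilon$, independently of $n$ and of the path, so that $M$ is a leaky controller with $C(M)\le C(M^0)+\eta$. Moreover, $M$ belongs to a finite family that does not depend on $n$, and its entries in row 0 equal $\epsilon$.

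Combining these bounds, the paths with the given $\xi$ have weight at most
$$e^{(2T+1)\eta\kappa+o(\kappa)}\,e^{-\kappa C(M)}\,m^J\prod_{u\in U}M_{y_u}(\xi_{u-1},\xi_u).$$
Different runs involve disjoint indices of $\xi$. Summing over $\xi$ thus replaces the last product by $\prod_I\|M(y_I)\|$, where $I$ ranges over the runs.

Lemma 3 applies uniformly to the finite family of controllers. The logarithm of the total weight is therefore at most
$$J\lambda(M)-\kappa C(M)+(2T+1)\eta\kappa+o(\kappa)\ \le\ \kappa G(J/\kappa)+(2T+1)\eta\kappa+o(\kappa).$$
Since $\eta$ is arbitrary, the lemma follows. □
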